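# The Exact Rollout Cost of Training Chain-of-Thought Reasoners: Optimal Sample Allocation in Rejection Sampling and RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection-sampling fine-tuning and RL with verifiable rewards must decide how many rollouts each prompt receives and how much weight each rollout gets. Gradient variance minimization (GVM; Yao et al., 2025) answers this question for a single gradient estimate. We answer it for a whole training run, during which acceptance rates change, gradient noise limits the step size, and prompts interfere. For models with signal level $\mu$, noise levels $\sigma_i$ and *initial* acceptance rates $p_i$, the minimax number of rollouts needed to solve the training set is

$$(1+o(1))\,\frac{2}{\mu^2}\Big(\sum_i\frac{\sigma_i}{\sqrt{p_i}}\Big)^2$$

when some prompt is hard and noise dominates signal. Up to normalization, this is GVM's optimal one-step variance at initialization. The lower bound allows arbitrary adaptive allocations, advantages and step sizes in an on-policy gradient method. GVM attains it when prompts do not conflict. When they do, GVM can need $p^{-\Omega(\sqrt m)}$ rollouts on $m$ prompts of initial acceptance rate $p$. Keeping GVM's weights and *squaring* its allocation attains the bound on every model in the class. Among feedback rules, this choice is asymptotically unique.

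## 1 Introduction

We study the training of a language model on $m$ prompts whose final answers can be verified. On prompt $x_i$, the model samples a chain-of-thought (CoT) rationale, which the verifier accepts with probability $p_i$. Rejection-sampling fine-tuning (RAFT; Dong et al., 2023) and policy-gradient methods such as GRPO (Shao et al., 2024) repeat two steps:

1. **Sampling:** divide a budget of rollouts among the prompts.
2. **Updating:** add a weighted sum of the rollouts' log-probability gradients to the parameters.

Yao et al. (2025) argue that the variance of the update is the main bottleneck. Their estimator of the log-likelihood gradient draws $n_i$ rollouts on prompt $i$ and gives each accepted one the weight $1/(n_ip_i)$. Let $G_i$ be the gradient norm on prompt $i$ and $N$ the budget. Without regularization, their variance bound is minimized by

$$n_i\propto \frac{G_i}{\sqrt{p_i}},\qquad \text{weight}\propto\frac1{G_i\sqrt{p_i}},\qquad \text{variance bound}=\frac1N\Big(\sum_i\frac{G_i}{\sqrt{p_i}}\Big)^2. \tag{1}$$

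This rule is GVM. Its analysis bounds the decrease of the loss in terms of the variance accumulated along the run.

That analysis does not determine the total number of rollouts, because each update changes the price of later ones. Progress on a hard prompt makes its successes cheaper to obtain. Noise, or progress on a conflicting prompt, makes them more expensive. Allocation, weights and step size therefore form a single control problem.

We solve this problem in the minimax sense. Our contributions are as follows.

1. **The optimal cost.** We prove non-asymptotic upper and lower bounds whose leading terms agree, including the constant, when noise dominates signal (Theorems 1 and 2). They depend only on the initial acceptance rates. No lower bound on acceptance rates during training is assumed.
2. **The optimal method.** It uses the weights in (1) with the allocation $n_i\propto G_i^2/p_i$. Equivalently, it performs stochastic gradient descent on the variance bound in (1). Estimating the acceptance rates adds a vanishing relative cost (Theorem 3).
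3. **When GVM is optimal.** GVM attains the minimax cost if prompts do not conflict, whereas uniform allocation can lose a factor $m$. With conflicts, GVM can be worse by an arbitrarily high power of $1/p$, and the squared allocation is necessary (Theorem 4).

### 1.1 Related Work

**Variance-based allocation.** Rule (1) is a form of Neyman (1934) allocation, related to importance sampling for stochastic optimization (Zhao and Zhang, 2015). Later work derives such rules for other RL estimators (Nguyen et al., 2026; Panaganti et al., 2026; Hu et al., 2026). These rules optimize an estimate at a fixed policy. Mohri et al. (2026) bound the total cost of convex finite-sum optimization when each component has a fixed price. Here the prices depend on the parameters being trained.

**Objectives induced by sampling and weighting.** Davis and Recht (2025) show that common methods optimize a monotone transform of the acceptance rate, and they see no general reason to prefer one transform. Tajwar et al. (2026) advocate the logarithm. Xiong et al. (2025) implement it with allocation $1/p$ and equal weights, or with allocation and weights both $1/\sqrt p$. Our rule pairs their first allocation with their second weighting.

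Closest to our question, Zheng (2026) studies the gradients $p^{-\gamma}\nabla p$ and selects $\gamma$ by a one-step criterion, treating prompts as orthogonal. For equal noise levels, our optimum is the member $\gamma=3/2$ of that family. The family is not new. Our contribution is minimax optimality over the whole run.

**Total training cost.** Rajaraman et al. (2026) prove that adaptive curricula save generations in a statistical learning model. Jiang et al. (2026) compare the time scale of one progressive allocation with that of GRPO under a Pareto assumption. We know of no earlier result that determines the optimal total cost over all allocations, weights and step sizes.

**Noise and interference.** Balancing a first-order gain against a second-order noise penalty is standard and underlies the gradient noise scale of McCandlish et al. (2018). The penalty persists in high-dimensional limits of SGD (Saad and Solla, 1995; Ben Arous et al., 2022), and our hard model uses this effect. Schaul et al. (2019) describe how conflicting gradients can starve a task of on-policy data. Theorem 4(b) quantifies that mechanism in our setting.

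## 2 Problem Formulation and Assumptions

A *model* assigns positive, continuously differentiable probabilities $\mathbb P(y\mid x_i,\theta)$ to finitely many rationales $y$, for $i=1,\dots,m$. Each rationale determines a final answer and is accepted if that answer is correct. The dimension of $\theta$ is arbitrary. Let $p_i(\theta)\in(0,1)$ be the acceptance rate, and set

$$u_i=\ln\frac{p_i}{1-p_i},\qquad K_{ij}=\langle\nabla u_i,\nabla u_j\rangle .$$

The *score* of a rollout is $s=\nabla\ln\mathbb P(y\mid x_i,\theta)$. Differentiating the sum over accepted rationales gives

$$\mathbb E[s\mid\text{accepted}]=\nabla\ln p_i=(1-p_i)\nabla u_i. \tag{2}$$

**Methods.** An *on-policy score method* works in rounds. In a round it holds $\theta$ fixed and draws rollouts one at a time. It chooses each prompt, and when to end the round, adaptively. It then updates

$$\theta\leftarrow\theta+\sum_\ell\omega_\ell s_\ell ,$$

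summing over the rollouts of that round. The weights $\omega_\ell$ are arbitrary real numbers that may depend on everything observed. Rejected rollouts may have nonzero weight. This class contains the on-policy SGD forms of RAFT, GVM, REINFORCE and GRPO, with any step-size schedule.

The *cost* $\tau$ is the number of rollouts drawn until the training accuracy $\frac1m\sum_ip_i$ first reaches $1-\delta$, where $0<\delta<1/2$.

**Models.** Fix $\mu>0$, $B\ge5\mu$ and $\sigma_1,\dots,\sigma_m>0$. We require the following at every $\theta$, for all $i,j$ and every score $s$ of an accepted rationale of prompt $i$.

- **(A1) Signal.** $\|\sum_lv_l\nabla u_l\|^2\ge\mu\|v\|^2$ for all $v\in[0,\infty)^m$.
- **(A2) First-order effect.** $|\langle\nabla u_j,s\rangle|\le B$.
- **(A3) Second-order effect.** For all $\omega\ge0$,
$$|u_j(\theta+\omega s)-u_j(\theta)-\omega\langle\nabla u_j,s\rangle|\le\sigma_i^2\omega^2/2 .$$

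If each $\nabla u_j$ is $H$-Lipschitz and $\|s\|\le G_i$, then (A3) holds with

$$\sigma_i=\sqrt H\,G_i .$$

Thus $\sigma_i$ plays the role of the gradient norm in (1), taken here as a uniform bound. Assumption (A1) is weaker than the usual lower bound on the tangent kernel of an overparameterized model (Du et al., 2019).

For example, consider a linear softmax policy with features of norm at most $R$. Suppose a unit vector ranks every accepted rationale above every rejected rationale of the same prompt, with margin $\gamma_0$. Here $\nabla u_i$ is the difference between the mean accepted and mean rejected features. The assumptions hold with $\mu=\gamma_0^2$, $\sigma_i=2R^2$ and $B=\max(4R^2,5\mu)$.

We call a model *cooperative* if $K_{ij}\ge0$ for all $i,j$ and $\theta$.

### 2.1 Notation

Let $\mathcal M(p)$ be the class of models that satisfy (A1)–(A3) and have initial acceptance rates $p$. The minimax cost is

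$$N^*(p)=\inf_{\text{methods}}\ \sup_{\mathcal M(p)}\ \mathbb E\,\tau .$$

As in (1), methods may read the current acceptance rates. Section 3.3 removes this access. We also write

$$\bar\sigma_i^2=\sigma_i^2+3B^2,\qquad \kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad o_i=\frac{1-p_i}{p_i}=e^{-u_i},$$

$$\Psi=\sum_i\frac{\bar\sigma_i}{\sqrt{p_i}},\qquad q_i=\frac{\bar\sigma_i}{\Psi\sqrt{p_i}},\qquad T=\frac{2\Psi^2}{\mu^2}.$$

The probability vector $q$ is the GVM allocation.

## 3 Optimal Training by Dynamic Sample Allocation

### 3.1 Scheduling Rollouts to Minimize the Remaining Cost

We will show that $T$ is, to leading order, the number of rollouts still needed. We first compute how much one rollout reduces it.

**Lemma 1 (Progress per rollout).** *Let $a$ be a probability vector and $w\in[0,1]^m$. Draw $i\sim a$ and one rollout on $x_i$. If it is accepted, add $(\mu w_i/\bar\sigma_i^2)\,s$ to $\theta$. Then*

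$$\mathbb E\,\Delta T\le-\sum_i\frac{a_i}{q_i^2}\big(2w_ic_i-w_i^2\big),\qquad c_i=\frac{1-p_i}{\mu}\sum_jK_{ij}(1-p_j)q_j . \tag{3}$$

*Moreover, $|c_i|\le B/\mu$ and $\|\Delta u\|_\infty\le1.1B\mu/\bar\sigma_{\min}^2$.*

*Proof.* Suppose the rollout is accepted, and put $\omega=\mu w_i/\bar\sigma_i^2$. By (A2), (A3) and $B\ge5\mu$,

$$\|\Delta u\|_\infty\le\omega(B+\mu/2)\le1.1B\omega\le 1/10 .$$

The Taylor bound in Lemma 3 and (A3) give

$$\frac{\Delta T}{T}\le-\omega\sum_jq_j(1-p_j)\langle\nabla u_j,s\rangle+\frac{\sigma_i^2\omega^2}{2}+1.21B^2\omega^2 .$$

The last two terms sum to at most $\bar\sigma_i^2\omega^2/2$. Take expectations using (2), multiply by $a_ip_i$, and sum over $i$. The identity $Tp_i/\bar\sigma_i^2=2/(\mu^2q_i^2)$ yields (3). Finally, (2) and (A2) give $|(1-p_i)K_{ij}|\le B$, which bounds $c_i$. ∎

**Proposition 1.** *Let $\rho=\sum_ia_i(1-p_i)^2$ and $w=\rho q$. Then $\mathbb E\,\Delta T\le-\rho^2$ in each of two cases:*

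1. *$a_i\propto q_i^2$;*
2. *the model is cooperative and $a$ is arbitrary.*

*Proof.* The right side of (3) equals $\rho^2-2\rho\sum_ia_ic_i/q_i$. It suffices to show that $\sum_ia_ic_i/q_i\ge\rho$. In case 1, (A1) gives

$$\sum_i\frac{a_ic_i}{q_i}=\frac{\big\|\sum_iq_i(1-p_i)\nabla u_i\big\|^2}{\mu\|q\|^2}\ge\rho .$$

In case 2, we have $K_{ii}\ge\mu$ and $K_{ij}\ge0$, so $c_i\ge(1-p_i)^2q_i$. ∎

> **Algorithm 1** (exponent $\gamma\in\{1,2\}$). Repeat:
>
> 1. From the current acceptance rates, compute $\Psi$, the allocation $a_i\propto(\bar\sigma_i/\sqrt{p_i})^\gamma$, and $\rho=\sum_ia_i(1-p_i)^2$.
> 2. Draw $i\sim a$ and one rollout on $x_i$.
> 3. If it is accepted, set $\displaystyle\theta\leftarrow\theta+\frac{\mu\rho}{\Psi}\cdot\frac{s}{\bar\sigma_i\sqrt{p_i}}$.

**Remark 1.** With $\gamma=1$, this is rule (1) with one rollout per step and an explicit step size. Its expected update is parallel to $\nabla\sum_i\ln p_i$. With $\gamma=2$, the relative weights are the same and the expected update is parallel to $-\nabla\Psi$. The method then trains the model to reduce its own gradient variance bound.

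### 3.2 Theoretical Result

**Theorem 1 (Upper bound).** *Run Algorithm 1 with $\gamma=2$ on any model in $\mathcal M(p)$, or with $\gamma=1$ on any cooperative model in $\mathcal M(p)$. For every $\varepsilon\in(0,1]$,*

$$\mathbb E\,\tau\le(1+\varepsilon)\frac{2}{\mu^2}\Big(\sum_i\frac{\bar\sigma_i}{\sqrt{p_i}}\Big)^2+\frac{128\,\kappa^8m^2\bar\sigma_{\max}^2}{\mu^2\varepsilon^2\delta^4}.$$

The second term does not depend on the acceptance rates.

**Theorem 2 (Lower bound).** *For every $p$ and $\varepsilon\in(0,1)$, there is a cooperative model in $\mathcal M(p)$ on which every on-policy score method satisfies*

$$\mathbb E\,\tau\ge(1-\varepsilon)\frac{2}{\mu^2}\min_{|S|\ge(1-2\delta)m}\Big[\Big(\sum_{i\in S}\sigma_i\sqrt{o_i}\Big)^2-\Big(\sum_{i\in S}\sigma_i\Big)^2\Big].$$

*This holds even if the method knows the model. If $\delta<1/(2m)$ and every round gives all prompts equally many rollouts, then also*

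$$\mathbb E\,\tau\ge(1-\varepsilon)\,\frac{2m}{\mu^2}\max_i\sigma_i^2(o_i-1).$$

The minimum over $S$ accounts for abandoning a few prompts. When $\delta<1/(2m)$, no prompt can be abandoned and $S=\{1,\dots,m\}$. Since $0\le p_i^{-1/2}-\sqrt{o_i}\le1$, the two theorems give the following.

**Corollary 1 (Exact minimax cost).** *Fix $m$, $\delta<1/(2m)$ and an upper bound on $\kappa$. As $\min_ip_i\to0$ and $\sigma_{\min}/B\to\infty$,*

$$N^*(p)=(1+o(1))\,\frac2{\mu^2}\Big(\sum_i\frac{\sigma_i}{\sqrt{p_i}}\Big)^2 .$$

*The same formula holds for the subclass of cooperative models, where GVM attains it.*

The proofs of the theorems are in Appendix A.

**Why the variance equals the cost.** With $\sigma_i=\sqrt HG_i$, the cost is $2H/\mu^2$ times the quantity $(\sum_iG_i/\sqrt{p_i})^2$ in (1). In the hard model, an accepted rollout of weight $\omega$ raises its own prompt's logit by about $\mu\omega$. It also lowers every logit by about $\sigma_i^2\omega^2/2$. The best weight reduces $T$ by about $1/p_i$, which is the expected number of rollouts spent to obtain that sample.

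**The roles of weights and allocation.** In the hard model, the optimal weights make all hard prompts equally profitable per rollout. The allocation is therefore free to handle interference. Squaring it aligns the expected update with $-\nabla T$, so that all interactions enter through one quadratic form controlled by (A1).

**The gain over uniform sampling.** When one prompt dominates $\Psi$, uniform allocation costs asymptotically at least $m$ times the optimum. No choice of advantages or step sizes removes this factor.

### 3.3 Practical Implementation

Following the two-stage design of Yao et al. (2025), we estimate the acceptance rates with a pilot and reuse the estimates for several updates.

> **Algorithm 2** (integers $N'$ and $k$). Repeat:
>
> 1. Sample each prompt until it has $N'$ accepted rollouts. If this takes $W_i$ rollouts, set $\hat p_i=N'/W_i$.
> 2. Run Algorithm 1 with $\gamma=2$ and with $\hat p$ in place of $p$, until $k$ rollouts have been accepted.

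**Theorem 3 (Unknown acceptance rates).** *For every $\varepsilon\in(0,1]$ there are $N'$, $k$ and $\sigma_0$, depending only on $\varepsilon,\delta,m,\kappa$ and $B/\mu$, with the following property. If $\sigma_{\min}\ge\sigma_0\mu$, then on every model in $\mathcal M(p)$ the expected cost of Algorithm 2, including pilots, is at most $1+\varepsilon$ times the bound of Theorem 1.*

Under the squared allocation, prompt $i$ produces accepted rollouts at a rate proportional to $\bar\sigma_i^2$, however hard it is. This is why the refresh interval $k$ can be chosen independently of $p$.

## 4 Comparison with Other Allocation Rules

### 4.1 Setup

Take $\mu=1$, equal noise levels $\sigma_i=\sigma$, a fixed $B\ge5$, and $\delta<1/(2m)$.

A *feedback rule* consists of a positive probability vector $a(p)$ and a bounded positive vector $w(p)$, both locally Lipschitz in the current acceptance rates. It draws $i\sim a(p)$ and one rollout. If the rollout is accepted, it adds $w_i(p)s/\sigma^2$ to $\theta$. The step size is part of $w$. Algorithm 1 has this form up to the factor $\sigma^2/\bar\sigma^2$, which tends to 1.

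The normalized worst-case cost of the rule is

$$C(p)=\liminf_{\sigma\to\infty}\ \sigma^{-2}\sup_{\mathcal M(p)}\mathbb E\,\tau .$$

### 4.2 Main Results

**Theorem 4 (Necessity).**

*(a) Suppose $a(\lambda p)\to a^\circ(p)$ and $w(\lambda p)\to w^\circ(p)$ locally uniformly as $\lambda\to0$, with positive limits. If*

$$\limsup_{\lambda\to0}\frac{C(\lambda p)}{2\big(\sum_i(\lambda p_i)^{-1/2}\big)^2}\le1$$

*at a point $p$, then*

$$a_i^\circ(p)=\frac{p_i^{-1}}{\sum_jp_j^{-1}},\qquad w_i^\circ(p)=\frac{p_i^{-1/2}}{\sum_jp_j^{-1/2}} .$$

*(b) Suppose $a_ip_iw_i\le a_jp_jw_j$ whenever $p_i\le p_j$. Then for $m\ge17$ and $\lambda<1/2$,*

$$C(\lambda,\dots,\lambda)\ge\frac12\Big(\frac{1-\lambda}{\lambda}\Big)^{\sqrt{m-1}/2-1}-\frac12 .$$

Part (a) says that optimality determines the limiting allocation, weights and step size. In part (b), $a_ip_iw_i$ is proportional to the coefficient of $\nabla\ln p_i$ in the expected update. The condition holds for uniform RAFT, for GVM, and for every feedback rule whose expected update is parallel to the log-likelihood gradient. From the same initial rates, the squared allocation has normalized cost $(2+o(1))m^2/\lambda$.

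## 5 Conclusion and Discussion

When prompts are hard and gradients are noisy, the variance bound that GVM minimizes at one step also gives the minimax cost of the whole run. This makes precise the claim of Yao et al. (2025) that variance is the bottleneck. Their weights are optimal. Their allocation is optimal for cooperative prompts and must be squared in general.

The result concerns worst-case training accuracy under (A1)–(A3). The constant is exact only in the regime of Corollary 1. The lower bound does not cover replay, momentum or preconditioning. Its hard model has large dimension and large score norms, both depending on $p$, so it is tight in terms of the products $\sqrt HG_i$ and need not be tight for fixed $H$ and $G_i$ separately. We have not tested the squared allocation experimentally.

## Appendix A. Missing Proofs

Using $\sqrt\mu\,\theta$ as the parameter changes $(\mu,B,\sigma_i,\omega)$ to $(1,B/\mu,\sigma_i/\mu,\mu\omega)$. We therefore take $\mu=1$ throughout.

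### A.1 Proof of Theorem 1

We need two lower bounds on $\rho$. Both start from Jensen's inequality,

$$\rho\ge\Big(\sum_ia_i(1-p_i)\Big)^2 .$$

*Large $T$.* We have $p_i\le\sqrt{p_i}=\bar\sigma_i/(\Psi q_i)$. The sum $\sum_ia_i/q_i$ equals $m$ for $\gamma=1$, and equals $\|q\|^{-2}\le m$ for $\gamma=2$. Hence $\sum_ia_ip_i\le m\bar\sigma_{\max}/\Psi$. Put $T_*=128m^2\bar\sigma_{\max}^2/\varepsilon^2$. For $T\ge T_*$,

$$\rho^2\ge(1-\varepsilon/8)^4\ge\frac1{1+\varepsilon}.$$

*Any state before the target.* Let $\pi$ be the probability vector with $\pi_i\propto\bar\sigma_i^\gamma$, so that $\pi_i\ge1/(m\kappa^2)$. Both $p^{-\gamma/2}$ and $1-p$ decrease in $p$. Chebyshev's association inequality gives

$$\sum_ia_i(1-p_i)\ge\sum_i\pi_i(1-p_i)\ge\delta/\kappa^2 .$$

Thus $\rho\ge\rho_0:=\delta^2/\kappa^4$.

Now define the nonnegative, increasing, concave function

$$\Gamma(T)=(1+\varepsilon)T+\rho_0^{-2}\min(T,T_*).$$

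By the two bounds, at every state before the target $\Gamma$ has a supergradient of at least $\rho^{-2}$. Proposition 1 then gives $\mathbb E\,\Delta\Gamma\le-1$. Therefore $\Gamma(T_{t\wedge\tau})+(t\wedge\tau)$ is a nonnegative supermartingale, and

$$\mathbb E\,\tau\le\Gamma(T_0)\le(1+\varepsilon)T_0+T_*/\rho_0^2 .\qquad∎$$

### A.2 The hard models

Let $h$ be the Huber function, with $h(w)=w^2/2$ for $|w|\le2$ and $h(w)=2|w|-2$ otherwise. Then

$$\sup_w\,\big(bw-h(w)\big)=b^2/2\qquad\text{for }|b|\le2. \tag{4}$$

For $|b|<2$, the unique maximizer is $w=b$.

The construction uses numbers $\hat\sigma_i>0$, an integer $D$, a number $H>0$, and a map $f:\mathbb R\to\mathbb R^m$. We require that $f(0)=0$, that $|f_i'|\le1$, and that each $f_i'$ is $L_f$-Lipschitz. Put $G_i=\hat\sigma_i/\sqrt H$.

The parameter is $\theta=(v,\xi,\zeta)\in\mathbb R^m\times\mathbb R\times\mathbb R^{m\times D}$, and

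$$u_i(\theta)=v_i+f_i(\xi)-\varphi(\zeta),\qquad \varphi(\zeta)=\sum_{j=1}^m\sum_{r=1}^D\hat\sigma_j^{-2}\,h\big(\hat\sigma_j^2\zeta_{jr}/G_j\big).$$

Initially $\xi=0$, $\zeta=0$, and $v_i$ is the prescribed initial logit. A rationale for prompt $i$ consists of three independent tokens:

- an index $r$, uniform on $\{1,\dots,D\}$;
- a sign $\chi\in\{\pm1\}$, drawn with probability $\Lambda(\chi G_i\zeta_{ir})$, where $\Lambda$ is the standard Laplace distribution function;
- a bit $R$, equal to 1 with probability $(1+e^{-u_i})^{-1}$.

The rationale is accepted when $R=1$. Since $0<(\ln\Lambda)'\le1$ and $(\ln\Lambda)'(0)=1$, its score is

$$s=(R-p_i)\nabla u_i+\chi\,\alpha\,G_i\,\mathbf e_{ir},\qquad 0<\alpha\le1, \tag{5}$$

with $\alpha=1$ if $\zeta_{ir}=0$. Here $\mathbf e_{ir}$ is the coordinate vector of $\zeta_{ir}$.

The function $\varphi$ is convex, its gradient is $H$-Lipschitz, and $|\partial\varphi/\partial\zeta_{ir}|\le2/G_i$. Consequently

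$$\nu:=\sup\|\nabla\varphi\|^2\le4DH\sum_i\hat\sigma_i^{-2},$$

which tends to zero with $H$. The kernel is

$$K_{ij}=\mathbf 1\{i=j\}+f_i'f_j'+\|\nabla\varphi\|^2 .$$

We check the assumptions when $\nu\le1$.

- (A1) holds because $K\succeq I$.
- (A2) holds because $|\langle\nabla u_j,s\rangle|\le|K_{ij}|+2\le5$.
- (A3) holds whenever $L_f+(\hat\sigma_i+\sqrt{H\nu})^2\le\sigma_i^2$. Indeed, the $\xi$-component of $s$ has size at most 1, and its $\zeta$-component has norm at most $G_i+\sqrt\nu$.

If $f=0$, the model is cooperative and every $u_j$ is concave.

Finally, $h'(0)=0$. By (5), under any on-policy score method, **the coordinate $\zeta_{ir}$ remains zero until the pair $(i,r)$ has been drawn**.

### A.3 Proof of Theorem 2

Fix a small $\eta>0$. Take $f=0$ and $\hat\sigma_i=(1-\eta)\sigma_i$. For a nonempty set $S$ of prompts, define

$$V_S(u)=2\Big(\sum_{i\in S}\hat\sigma_ie^{-u_i/2}\Big)^2,\qquad q_i^S=\frac{\mathbf 1\{i\in S\}\,\hat\sigma_ie^{-u_i/2}}{\sum_{j\in S}\hat\sigma_je^{-u_j/2}} .$$

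The function $\ln V_S$ is convex, with gradient $-q^S$. Let $V_S^0$ be the initial value of $V_S$, and let $V^0$ be this value for the full set.

Choose $n=\lceil mV^0/\eta\rceil$ and $D\ge n^2/\eta$. Then choose $H$ so small that the model lies in $\mathcal M(p)$, that $\nu\le1$, and that $\nu\sqrt{V^0}/\hat\sigma_{\min}\le\eta$.

**Step 1: a pathwise bound for one round.** Suppose no pair $(i,r)$ has been drawn twice by the end of the round. Let rollout $\ell$ have prompt $i_\ell$. Using (5), split the update into two parts.

First add $\sum_\ell\omega_\ell(R_\ell-p_{i_\ell})\nabla u_{i_\ell}$. By concavity, $u_j$ rises by at most $\sum_\ell\omega_\ell(R_\ell-p_{i_\ell})K_{ji_\ell}$. The newly drawn coordinates of $\zeta$ are still zero.

Next set those coordinates to $\chi_\ell\omega_\ell G_{i_\ell}$. This lowers every $u_j$ by exactly $\sum_\ell\hat\sigma_{i_\ell}^{-2}h(\hat\sigma_{i_\ell}^2\omega_\ell)$.

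Put $b_\ell=(R_\ell-p_{i_\ell})(q^S_{i_\ell}+\|\nabla\varphi\|^2)$, with $p$, $q^S$ and $\nabla\varphi$ evaluated at the start of the round. Then $|b_\ell|\le2$. By convexity and (4), for any weights,

$$-\Delta\ln V_S\le\langle q^S,\Delta u\rangle\le\sum_\ell\Big(\omega_\ell b_\ell-\frac{h(\hat\sigma_{i_\ell}^2\omega_\ell)}{\hat\sigma_{i_\ell}^2}\Big)\le\sum_\ell\frac{b_\ell^2}{2\hat\sigma_{i_\ell}^2}=:X .$$

Let $\tilde V_S=\min(V_S,V_S^0)$. Its value after the round is at least $\tilde V_Se^{-X}\ge\tilde V_S-\tilde V_SX$. We also have

$$\frac{\sqrt{\tilde V_S/2}\;q_i^S}{\hat\sigma_i}\le\mathbf 1\{i\in S\}\sqrt{o_i},\qquad \frac{\sqrt{\tilde V_S/2}\;\nu}{\hat\sigma_i}\le\eta .$$

Therefore the round reduces $\tilde V_S$ by at most $\sum_\ell Y_\ell^S$, where

$$Y_\ell^S=(R_\ell-p_{i_\ell})^2\big(\mathbf 1\{i_\ell\in S\}\sqrt{o_{i_\ell}}+\eta\big)^2 .$$

Write $Y_\ell$ for this quantity when $S$ is the full set. Then $Y_\ell^S\le Y_\ell$ for every $S$.

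**Step 2: the expected value of a rollout.** Given the past and the chosen prompt $i$, the mean of $Y_\ell$ is

$$p_i(1-p_i)(\sqrt{o_i}+\eta)^2\le(1+\eta)^2 .$$

The event $\{\ell\le\tau\}$ is determined before rollout $\ell$ is drawn. Hence

$$\mathbb E\sum_{\ell\le\tau}Y_\ell\le(1+\eta)^2\,\mathbb E\,\tau . \tag{6}$$

**Step 3: reaching the target.** If $\mathbb E\,\tau>mV^0$, both claims hold for small $\eta$. Otherwise, let $A$ be the event that $\tau\le n$ and no pair is repeated up to time $\tau$. Markov's inequality and a union bound give $\Pr(A)\ge1-2\eta$.

At time $\tau$, let $S=\{i:p_i\ge1/2\}$. Then $|S|\ge(1-2\delta)m$ and $V_S\le2(\sum_{i\in S}\hat\sigma_i)^2$. Step 1 holds for all sets simultaneously, so on $A$,

$$\sum_{\ell\le\tau}Y_\ell\ge\min_{|S|\ge(1-2\delta)m}\Big[V_S^0-2\Big(\sum_{i\in S}\hat\sigma_i\Big)^2\Big].$$

Together with (6), this proves the first claim with the factor $(1-2\eta)(1-\eta)^2/(1+\eta)^2$. This factor exceeds $1-\varepsilon$ for small $\eta$.

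For the second claim, every $p_j$ exceeds $1/2$ at time $\tau$. Apply Step 1 with $S=\{j\}$. On $A$,

$$\sum_{\ell\le\tau}Y_\ell^{\{j\}}\ge V^0_{\{j\}}-2\hat\sigma_j^2 .$$

Exactly $\tau/m$ rollouts use prompt $j$. The expectation of the left side is therefore at most $\big((1+\eta)^2/m+\eta^2\big)\mathbb E\,\tau$. Taking $\eta$ small completes the proof. ∎

### A.4 Proof of Theorem 3

Consider one iteration of Algorithm 2 that starts outside the target, at acceptance rates $p$. Let $a$ and $\rho$ be the quantities of Algorithm 1 at $p$. By Section A.1, $\rho\ge\rho_0$. Put

$$n=\frac{k}{\sum_ia_ip_i},\qquad \Theta=\frac{1.1kB}{\bar\sigma_{\min}^2}+\max_i\Big|\ln\frac{\hat p_i}{p_i}\Big| .$$

We have $|\Delta\ln p_i|\le|\Delta u_i|$. By Lemma 1, throughout the iteration the current rates $\tilde p$ are within a factor $e^\Theta$ of both $p$ and $\hat p$.

**Progress.** Compare the allocation and weights computed from $\hat p$ with those computed from $\tilde p$. The allocations differ by a factor of at most $e^{2\Theta}$. The weights $w_i\in[0,1]$ differ by at most an absolute constant times $e^{2\Theta}-1$. The same bound holds for the difference between $\rho$ and its value at $\tilde p$.

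At $\tilde p$, the exact allocation satisfies $a_i/q_i^2\le m$, and $|c_i|\le B$. Substituting these facts into (3) and using Proposition 1, each step has conditional expected decrease of $T$ at least

$$\rho^2-C(e^{2\Theta}-1),\qquad C=C(m,B).$$

Each step's acceptance probability is within a factor $e^{3\Theta}$ of $\sum_ia_ip_i$. Given the pilot, the expected number of steps therefore lies between $ne^{-3\Theta}$ and $ne^{3\Theta}$. Since $T$ is bounded during the iteration, optional stopping shows that its expected total decrease is at least

$$n\,\mathbb E\big[\rho^2e^{-3\Theta}-Ce^{3\Theta}(e^{2\Theta}-1)\big]. \tag{7}$$

**Cost.** The pilot uses $N'\sum_ip_i^{-1}$ rollouts in expectation, and

$$\sum_ia_ip_i=\frac{\sum_i\bar\sigma_i^2}{\sum_i\bar\sigma_i^2/p_i}\le\frac{m\kappa^2}{\sum_ip_i^{-1}} .$$

The expected cost of the iteration is thus at most

$$n\big(\mathbb E\,e^{3\Theta}+N'm\kappa^2/k\big). \tag{8}$$

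Choose $N'$ large, then $k$ large, then $\sigma_0$ large. By Lemma 4, this makes $\mathbb E\,e^{5\Theta}-1$ and $N'm\kappa^2/k$ as small as desired, uniformly in $p$. Since $\rho\ge\rho_0$, we can make (7) at least $\rho^2/(1+\varepsilon)$ times (8).

The supergradient bound of Section A.1 now shows that the expected decrease of $\Gamma(T)$ is at least the expected cost divided by $1+\varepsilon$. Sum over iterations until one ends in the target. The total expected cost is at most $(1+\varepsilon)\Gamma(T_0)$. ∎

### A.5 Proof of Theorem 4

We use a fluid limit of the kind studied by Kurtz (1970).

**Lemma 2 (Fluid limit).** *Fix a feedback rule and a map $f$ as in Section A.2. Put*

$$g_i=a_ip_i(1-p_i)w_i,\qquad E=\sum_ia_ip_ih(w_i).$$

*Starting from $\xi=0$ and the logits of $p$, solve*

$$\dot\xi=\langle f'(\xi),g\rangle,\qquad \dot u=g+f'(\xi)\,\dot\xi-E\,\mathbf 1 . \tag{9}$$

*If $t^*\le\infty$ is the first time the solution reaches accuracy $1-\delta$, then $C(p)\ge t^*$.*

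*Proof.* For large $\sigma$, take $\hat\sigma_i^2=\sigma^2-\sigma$ and $D=\lceil\sigma^5\rceil$. Take $H$ so small that $\nu\le1/\sigma$ and the model lies in $\mathcal M(p)$. Fix $t<t^*$. With probability tending to 1, no pair $(i,r)$ repeats in the first $t\sigma^2$ steps.

Without a repetition, an accepted rollout on prompt $i$ changes $(v_i,\xi,\varphi)$ by

$$\sigma^{-2}\Big(w_i(1-p_i),\ \ w_i(1-p_i)f_i'(\xi),\ \ h(w_i)+o(1)\Big).$$

The error is uniform because $w$ is bounded, $\hat\sigma_i/\sigma\to1$, and previously drawn coordinates change $\varphi$ by at most $\nu w_i/\sigma^2$.

Thus the increments of $(v,\xi,\varphi)$ are $O(\sigma^{-2})$. Up to $o(\sigma^{-2})$, their conditional mean is $\sigma^{-2}$ times a bounded, locally Lipschitz vector field, which induces (9). By Doob's inequality, the martingale part over $t\sigma^2$ steps is uniformly $O(\sigma^{-1})$ in probability. Grönwall's inequality then gives uniform convergence in probability to the solution on $[0,t]$.

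That solution stays a positive distance from the target. Hence $\Pr(\tau\ge t\sigma^2)\to1$. ∎

**Proof of part (a).** Define

$$V=2\Big(\sum_i\sqrt{o_i}\Big)^2,\qquad \beta_i=\frac{\sqrt{o_i}}{\sum_j\sqrt{o_j}},\qquad e_i=h(w_i)-\beta_iw_i+\frac{\beta_i^2}2 .$$

By (4), $e_i\ge0$, with equality only when $w_i=\beta_i$. We have $\dot V=-V\langle\beta,\dot u\rangle$ and $Vp_i\beta_i^2/2=1-p_i$. So (9) gives

$$\dot V\ge-1+V\sum_ia_ip_ie_i-V\langle\beta,f'(\xi)\rangle\,\dot\xi . \tag{10}$$

At the target, $V\le2m^2$.

Start from $\lambda p$. As $\lambda\to0$, the initial $\beta$ tends to the probability vector $\beta^\circ$ with $\beta_i^\circ\propto p_i^{-1/2}$. Also $V(0)$ is asymptotic to the denominator in the theorem.

Let $\mathcal U$ be a ball of small fixed radius around the initial logits. In $\mathcal U$, we have $V\asymp1/\lambda$ and $\|\dot u\|=O(\lambda)$. Below, $c$ and $c'$ denote positive constants that may change between uses but do not depend on $\lambda$ or $L$. Strict inequalities between limiting quantities at $p$ hold with a uniform margin throughout $\mathcal U$, once its radius and $\lambda$ are small.

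*Weights.* Suppose $w^\circ(p)\ne\beta^\circ$, and take $f=0$. The middle term of (10) is at least $c$ in $\mathcal U$, and leaving $\mathcal U$ takes time at least $c'/\lambda$. Therefore

$$t^*\ge V(0)+cc'/\lambda-2m^2 .$$

By Lemma 2, this contradicts the hypothesis. Hence $w^\circ(p)=\beta^\circ$.

*Allocation.* Put $g_i^\circ=a_i^\circ(p)\,p_i\,w_i^\circ(p)$, and suppose $g^\circ$ is not parallel to $\beta^\circ$. Choose $d$ with

$$\|d\|_\infty\le1,\qquad \langle d,g^\circ\rangle>0>\langle d,\beta^\circ\rangle .$$

For a small $L>0$, let $f'=d$ on $(-\infty,L]$. Interpolate $f'$ linearly to $\mathbf 1$ at $L+L^2$, then to $0$ at $L+2L^2$, and set it to zero thereafter.

In $\mathcal U$, we have $\dot\xi\ge c\lambda$ while $\xi\le L+L^2$. For small $L$, the variable $\xi$ therefore reaches $L+L^2$ at a time $t_1$ before $u$ leaves $\mathcal U$. Integrating (10) gives

$$t_1+V(t_1)\ge V(0)+(cL-c'L^2)/\lambda .$$

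After $t_1$, the vector $f'$ is a nonnegative multiple of $\mathbf 1$, so $\xi$ never decreases. Let $J(\xi)=\int_\xi^\infty f_1'$, which lies in $[0,L^2]$. By (10), the derivative of $Ve^{-J(\xi)}$ is at least $-1$. Thus

$$t^*-t_1\ge V(t_1)e^{-L^2}-2m^2 .$$

Since $V(t_1)=O(1/\lambda)$, the last two displays give

$$t^*\ge V(0)+(cL-c'L^2)/\lambda-2m^2 .$$

For a small fixed $L$, this again contradicts the hypothesis. So $g^\circ$ is parallel to $\beta^\circ=w^\circ(p)$, and $a_i^\circ(p)\,p_i$ does not depend on $i$. ∎

**Proof of part (b).** Put $n=m-1\ge16$ and take

$$f(\xi)=\xi\cdot(-1,\,n^{-1/2},\dots,n^{-1/2}).$$

By hypothesis, equal acceptance rates give equal values of $g_i$. The subspace $u_2=\dots=u_m$ is therefore invariant under (9). On it,

$$\dot u_1=2g_1-\sqrt n\,g_2-E,\qquad \dot u_2=2g_2-g_1/\sqrt n-E .$$

While $u_1\le u_2\le0$, the hypothesis and $1-p_2\ge1/2$ give $g_1\le2g_2$. Consequently

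$$\dot u_1-\dot u_2\le\big(2+2/\sqrt n-\sqrt n\big)g_2<0 .$$

So $u_1\le u_2$ persists until the first time $t_1$ at which $u_2=0$. If there is no such time, then $t^*=\infty$.

Put $b=(\sqrt n-4)/2\ge0$. Before $t_1$,

$$\dot u_1+b\,\dot u_2\le(4-\sqrt n+2b)\,g_2=0 .$$

Both logits start at $-\ln\frac{1-\lambda}\lambda$, so

$$e^{-u_1(t_1)}\ge\Big(\frac{1-\lambda}{\lambda}\Big)^{1+b}=\Big(\frac{1-\lambda}{\lambda}\Big)^{\sqrt n/2-1}.$$

At all times, (4) gives

$$\dot u_1\le a_1p_1\big(2w_1-h(w_1)\big)\le2p_1\le2e^{u_1}.$$

Hence $e^{-u_1}$ decreases at rate at most 2. The target requires $u_2\ge0$ and $e^{-u_1}\le1$, so $t^*\ge(e^{-u_1(t_1)}-1)/2$. Lemma 2 completes the proof. ∎

## Appendix B. Technical Lemmas

**Lemma 3 (Taylor bound).** *Regard $T$ as a function of $u$. If $\|\Delta\|_\infty\le1/10$, then*

$$T(u+\Delta)\le T(u)\Big(1-\sum_jq_j(1-p_j)\Delta_j+\|\Delta\|_\infty^2\Big).$$

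*Proof.* Let $F(t)=\ln T(u+t\Delta)$. With $p$ and $q$ evaluated at $u+t\Delta$,

$$F'=-\sum_jq_j(1-p_j)\Delta_j,\qquad F''=\sum_jq_jp_j(1-p_j)\Delta_j^2+\tfrac12\operatorname{Var}_{j\sim q}\big[(1-p_j)\Delta_j\big].$$

Thus $|F'|\le\|\Delta\|_\infty$ and $F''\le\frac34\|\Delta\|_\infty^2$. On $[0,1]$,

$$(e^F)''\le\tfrac74e^{1/10}\,T(u)\|\Delta\|_\infty^2\le2\,T(u)\|\Delta\|_\infty^2 .$$

The claim follows from Taylor's theorem. ∎

**Lemma 4 (Pilot accuracy).** *Let $W$ be the number of Bernoulli$(p)$ trials needed for $N'$ successes, and put $X=pW/N'$. Then $\mathbb E\,e^{5|\ln X|}\to1$ as $N'\to\infty$, uniformly in $p\in(0,1)$.*

*Proof.* The variable $X$ is the mean of $N'$ independent copies of $Z=pW_1$, where $W_1$ is geometric. Since $\mathbb EZ=1$ and $\operatorname{Var}Z\le1$, we have $X\to1$ in probability, uniformly in $p$. It remains to prove uniform integrability.

Write $W_1=\lceil U/(-\ln(1-p))\rceil$ with $U$ standard exponential. Treating $p\le1/2$ and $p>1/2$ separately gives

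$$\tfrac12\min(1,U)\le Z\le U+1 .$$

So $\mathbb EX^6\le\mathbb E(U+1)^6$. For $N'\ge12$, the arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbb EX^{-6}\le\big(\mathbb EZ^{-6/N'}\big)^{N'}\le\big(\mathbb EZ^{-1/2}\big)^{12}.$$

This is bounded uniformly in $p$. Hence $\mathbb E\,e^{6|\ln X|}$ is uniformly bounded, which proves uniform integrability. ∎
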